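# The Geometry of Wave-Packet Routing Is Quasiconformal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the geometries along which an invertible linear operator can route wave packets. Fourier integral operators (FIOs) move curvelets along canonical transformations. Learned imaging architectures imitate this with a routing map on which no such constraint is placed. We prove a converse to the curvelet sparsity theorem of Smith and of Candès and Demanet, together with a matching existence theorem. Suppose the routing is trivial outside a bounded region of space. If an invertible operator and its adjoint both keep packets localized, then the routing comes from a quasiconformal contact homeomorphism of the cosphere bundle. Conversely, every such homeomorphism, even one that is not Lipschitz, is realized by a unitary operator with the same decay estimates as a smooth FIO. The results hold in every dimension $d\ge2$.

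## 1 Introduction

We characterize the maps of phase space that can serve as the geometry of an imaging operator. In a smooth medium, a localized oscillation remains localized as it travels, while its position, orientation and frequency change. An imaging operator can therefore be pictured as a table that assigns a destination to every wave packet.

The sparsity theorem for FIOs [2, 4] makes this picture precise. Let $\varphi_z$ be the curvelet with position, orientation and scale $z$, and let $\rho$ be the natural distance between such labels. An FIO $U$ of order zero, associated with a smooth canonical transformation $\tau$, satisfies

$$|\langle U\varphi_z,\varphi_w\rangle|\le C_N\,e^{-N\rho(w,\tau z)}\qquad\text{for every }N. \tag{1}$$

The FIONet of Kothari, de Hoop and Dokmanić [1] turns the picture into an architecture. A routing network outputs one warp $T_\nu$ of the image for each orientation $\nu$. For an FIO all these warps derive from a single phase function, $T_\nu=\partial_\xi S(\cdot,\nu)$. The network is required neither to respect this relation nor to be smooth, yet its output is interpreted as the geometry of wave propagation.

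This raises the question of which maps $\tau$ can occur in (1). If $U$ is stably invertible, must $\tau$ obey the laws of ray theory? How far can it be from a smooth canonical transformation?

### 1.1 Our results

We answer both questions for maps that are the identity outside a bounded region of space. Suppose $U$ is invertible, and $U$ and $U^*$ both satisfy estimates of the form (1). Then $\tau$ is, up to a bounded error, the lift of a quasiconformal contact homeomorphism. We do not assume that $\tau$ is continuous. In particular, bi-Lipschitz warps that route packets in this way always derive from a phase function.

The harder half is that there is no other constraint. Every compactly supported quasiconformal contact homeomorphism has a *unitary* quantization satisfying (1) for all $N$. No phase function, Hamiltonian flow or smooth approximation is needed. The routings that preserve dyadic scale, up to a bounded shift, correspond exactly to maps that are bi-Lipschitz for the contact metric. We also characterize the routings that occur when nothing is assumed about $U^*$.

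### 1.2 Relation to prior work

The closest results start from a given geometry and prove (1) or a variant of it. Smith [2] and Candès and Demanet [4] treat smooth FIOs, and Hassell, Portal and Rozendaal [5] develop such bounds in terms of the contact metric. Smith [3] builds a parametrix for $C^{1,1}$ media by moving packets along regularized Hamiltonian flows. Cordero, Gröchenig, Nicola and Rodino [6] define operator classes by the Gabor analogue of (1), with the map assumed smooth and canonical. We know of no earlier characterization of the maps in (1).

Duistermaat and Singer [7] characterize FIOs through order-preserving isomorphisms of pseudodifferential algebras, which presupposes a smooth symbol calculus. Brown–Douglas–Fillmore theory [8] implements very general homeomorphisms modulo compact operators, but gives no localization at the scale of a packet. Our hypothesis lies between these two.

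The passage from large-scale geometry to quasiconformal boundary maps goes back to Mostow. We use it in the forms given in [9–12]. The existence proof uses theorems of Connes [13] and Cuntz [14] and the doubling property of nonamenable spaces [16]. It also borrows three ideas. Radial integration in negative curvature gives bounded primitives [17]. Uniform index classes can be studied through vector bundles of bounded geometry [18]. One-dimensional local unitaries can be assembled from two layers of blocks [19].

## 2 Routing with parabolic wave packets

### 2.1 Packets in the dyadic parabolic tiling

Fix $d\ge2$. Let $Y=\mathbb R^d\times\mathbb S^{d-1}$ be the space of positions and orientations, with contact form $\alpha=\nu\cdot dx$. A curve is *horizontal* if $\alpha$ vanishes along it. Minimizing the Euclidean length of horizontal curves defines a geodesic metric $d_Y$, and

$$d_Y\big((x,\nu),(x',\nu')\big)^2\asymp|\nu\cdot(x-x')|+|x-x'|^2+|\nu-\nu'|^2. \tag{2}$$

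Balls of radius $r\le1$ have volume $\asymp r^{2d}$ [2, 5].

Packets are labeled by $X=Y\times(0,1]$. The label $(x,\nu,r)$ describes a packet of frequency about $r^{-2}$, with thickness $r^2$ along $\nu$ and width $r$ across it. We use the metric [12]

$$\rho\big((p,r),(q,s)\big)=2\log\frac{d_Y(p,q)+\max(r,s)}{\sqrt{rs}}. \tag{3}$$

Up to constants, the pseudodistance of [4] lies between $e^\rho$ and $e^{2\rho}$, so (1) is the usual sparsity estimate. Note that

$$|\log(r/s)|\le\rho,\qquad d_Y(p,q)\le e^{\rho/2}\sqrt{rs}. \tag{4}$$

A set is *relatively dense* if every point of $X$ is within a fixed distance of it. A *net* is a uniformly separated, relatively dense set. By the volume estimate, a ball of radius $t$ contains at most $Ce^{Ct}$ points of a net.

We fix a family $(\varphi_z)_{z\in X}$ in $L^2(\mathbb R^d)$ with three properties.

- **(W1)** $\|\varphi_z\|\asymp1$, and $z\mapsto\varphi_z$ is uniformly continuous.
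- **(W2)** $|\langle\varphi_z,\varphi_w\rangle|\le C_Ne^{-N\rho(z,w)}$ for every $N$.
- **(W3)** For some net $\Lambda$, the family $(\varphi_\mu)_{\mu\in\Lambda}$ is a Parseval frame.

Curvelets are the standard example. Let $A_{\nu,r}$ act as $r^2$ on $\nu$ and as $r$ on $\nu^\perp$. Take a smooth radial bump $g\ge0$, supported in $|\xi|<1/2$ and equal to one near $0$. Set

$$g_{\nu,r}(\xi)=g\big(A_{\nu,r}(\xi-(r^{-2}-1)\nu)\big).$$

Choose a sufficiently fine net of pairs $(\nu_i,r_i)$ and put

$$\hat\varphi_{(x,\nu,r)}(\xi)=r^{(d+1)/2}e^{-ix\cdot\xi}\,g_{\nu,r}(\xi)\Big(\sum_i g_{\nu_i,r_i}(\xi)^2\Big)^{-1/2}.$$

Property (W1) follows from (2). Property (W2) is the almost orthogonality of parabolic packets [2, 4, 5]. Fourier series on each box give (W3), with $x\in2\pi A_{\nu_i,r_i}\mathbb Z^d$. Our theorems use only (W1)–(W3).

### 2.2 Geometry of routing: quasiconformal contact maps

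For a homeomorphism $\chi$ of $Y$, let

$$L_\chi(p,r)=\sup_{d_Y(p,q)\le r}d_Y(\chi p,\chi q),\qquad \ell_\chi(p,r)=\inf_{d_Y(p,q)\ge r}d_Y(\chi p,\chi q).$$

It is *quasiconformal* if $\limsup_{r\to0}L_\chi(p,r)/\ell_\chi(p,r)$ is bounded in $p$. We always take $\chi$ to be the identity outside a compact set. Its *lift* to $X$ is

$$\hat\chi(p,r)=\big(\chi p,\ \min\{1,L_\chi(p,r)\}\big).$$

We study these maps inside the Heisenberg group $\mathbb H$ of dimension $2d-1$, with its Carnot–Carathéodory metric. Put $\zeta=x+(x\cdot\nu)\nu+i\nu\in\mathbb C^d$. The map $(x,\nu)\mapsto\zeta/|\zeta|=a+ib$ is a diffeomorphism onto $\{b\neq0\}\subset\mathbb S^{2d-1}$, and

$$b\cdot da-a\cdot db=2|\zeta|^{-2}\alpha .$$

Composing with the Cayley transform from a point with $b=0$ gives a contact diffeomorphism

$$\iota:Y\to O,\qquad O\subset\mathbb H\ \text{open}. \tag{5}$$

It is bi-Lipschitz on compact sets for the two contact metrics.

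Extended by the identity, $\iota\chi\iota^{-1}$ is quasiconformal on $\mathbb H$. Two known facts follow. First, $\chi$ is *quasisymmetric* on compact sets [10, 11]: for some homeomorphism $\omega$ of $[0,\infty)$,

$$\frac{d_Y(\chi p,\chi q)}{d_Y(\chi p,\chi q')}\le\omega\Big(\frac{d_Y(p,q)}{d_Y(p,q')}\Big).$$

In particular, $\chi^{-1}$ is quasiconformal and both maps are locally Hölder. Second, $\chi$ has almost everywhere a differential in the sense of Pansu, which preserves the contact planes [9]. This is the sense in which $\chi$ is a contact map.

## 3 Quasiconformal FIOs: the operators that route wave packets

A bounded operator $U$ on $L^2(\mathbb R^d)$ *routes along* a map $\tau:X\to X$ if (1) holds for all $z,w$. Two maps are *close* if their values are a uniformly bounded distance apart. Estimate (1) does not distinguish close maps.

For a closed ball $B\subset\mathbb R^d$, let $X_B=B\times\mathbb S^{d-1}\times(0,1]$. We call $\tau$ *compactly supported* if, for some $B$, it maps $X_B$ into itself and fixes all other points. This restricts positions only. For example, the ray flow of a medium that is homogeneous outside a ball becomes compactly supported after composition with the backward free flow.

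**Theorem 1.** *For a compactly supported map $\tau:X\to X$, the following are equivalent.*

*(a) Some invertible operator routes along $\tau$, and its adjoint routes along some map.*

*(b) Some unitary operator routes along $\tau$, and its inverse routes along some map.*

*(c) $\tau$ is close to $\hat\chi$ for a compactly supported quasiconformal homeomorphism $\chi$ of $Y$.*

*The homeomorphism $\chi$ is unique. The map $\tau$ changes scales by at most a bounded factor if and only if $\chi$ is bi-Lipschitz for $d_Y$.*

We deduce this from a characterization that makes no assumption on the adjoint.

**Theorem 2.** *Let $\tau$ be compactly supported. Some invertible operator routes along $\tau$ if and only if the following hold.*

- **(R1)** *$\rho(\tau z,\tau w)\le C(1+\rho(z,w))$ for all $z,w$.*
- **(R2)** *For each $t$, the number of $\mu\in\Lambda$ with $\rho(\tau\mu,w)\le t$ is bounded in $w$.*
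- **(R3)** *$\tau(X)$ is relatively dense.*

*In that case the operator can be chosen unitary.*

The obvious candidate for $U$ computes the frame coefficients, moves them by $\tau$, and synthesizes. Since the frame is redundant, the moved sequence need not be the coefficient sequence of any function, and synthesis may annihilate it. We repair this by inserting a unitary matrix that decays rapidly off the diagonal. Its existence is a question in $K$-theory. We show that the obstruction vanishes, and then recover rapid decay by an iteration across scales.

Theorem 2 is proved in Appendices A and B, and Theorem 1 in Appendix C.

## 4 Consequences and examples

### 4.1 Learned warps come from a phase function

In the FIONet, the packet arriving at $y$ in channel $\nu$ is read from $T_\nu(y)$. Write $\eta_\nu(y)$ for its orientation on arrival.

**Corollary 3.** *Assume Theorem 1(a). Suppose that on an open set $\chi(T_\nu(y),\nu)=(y,\eta_\nu(y))$, where $(y,\nu)\mapsto(T_\nu(y),\nu)$ and $(y,\nu)\mapsto(y,\eta_\nu(y))$ are bi-Lipschitz in the Euclidean sense. Then $S(y,\xi)=\xi\cdot T_{\xi/|\xi|}(y)$ satisfies, almost everywhere,*

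$$T_\nu=\partial_\xi S(\cdot,\nu),\qquad \eta_\nu\parallel\partial_yS(\cdot,\nu).$$

*Proof.* Let $\chi$ be differentiable at $p$. Comparing volumes gives $\ell_\chi(p,r)\le Cr$. If $D\chi$ sent a horizontal vector to a nonhorizontal one, (2) would give $L_\chi(p,r)\ge c\sqrt r$, contradicting quasiconformality. Hence $\eta\cdot dy=\kappa\,\nu\cdot dT$ almost everywhere, with $\kappa\ne0$ because $\eta\neq0$. The $d\nu$ components give $\nu\cdot\partial_\nu T=0$, so $\partial_\xi S=T$. The $dy$ components give $\eta=\kappa\,\partial_yS$. ∎

Thus stability and localization at all scales force the channels to be coordinated as in an FIO.

### 4.2 Rough geometries

Let $\chi$ be compactly supported and bi-Lipschitz in the Euclidean sense, and suppose it preserves $\ker\alpha$ almost everywhere. Almost every flow line of a smooth horizontal vector field goes to a horizontal curve of comparable length. By continuity and the ball–box theorem, $\chi$ is Lipschitz for $d_Y$, and the same holds for its inverse. Theorem 1 therefore gives a unitary, sparse quantization of every such map.

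There are also geometries that do not preserve scale. Let $\delta_r$ be the dilations of $\mathbb H$, and let $|n|$ be the distance to the origin. Cutting off the contact Hamiltonian of the dilation flow gives a smooth contact map $f$, supported in the unit ball and equal to $\delta_{1/2}$ on $|n|\le1/2$. Define

$$\chi=\delta_{4^{-k}}\circ f\circ\delta_{2^k}\quad\text{on }2^{-k-1}\le|n|\le2^{-k},\qquad k\ge0,$$

and let $\chi$ fix all other points. The pieces match and have the same distortion, and $|\chi(n)|\asymp|n|^2$ near $0$. So $\chi$ is quasiconformal.

Translate and dilate its support into $O$, and transfer it to $Y$. The resulting unitary keeps every curvelet localized. At one position and orientation, however, it sends frequency $\lambda$ to frequency about $\lambda^2$. Unlike an FIO of order zero, it is unbounded on every $H^s$ with $s>0$.

### 4.3 Propagation of singularities

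For $u\in L^2$, write $p_0\notin\operatorname{WF}(u)$ if $\langle u,\varphi_{(p,r)}\rangle=O(r^N)$ for all $N$, uniformly for $p$ in a neighborhood of $p_0$. This is the curvelet description of the wave front set [20].

**Corollary 4.** *A unitary as in Theorem 1(b) satisfies $\operatorname{WF}(Uu)=\chi(\operatorname{WF}(u))$.*

*Proof.* By Appendix C, $U^*$ routes along the lift of $\chi^{-1}$. Let $p_0\notin\operatorname{WF}(u)$, with neighborhood $\mathcal N$. Take $w=(q,s)$ with $q$ near $\chi(p_0)$, and let $z=(p,r)$ be its image under that lift. Then $p$ is near $p_0$, and $r\le Cs^\gamma$ for some $\gamma>0$.

For all $\mu\in\Lambda$ we have $|\langle u,\varphi_\mu\rangle|\le C_Nr^Ne^{N\rho(\mu,z)}$. Over $\mathcal N$ this follows from (4), and elsewhere from $e^{\rho(\mu,z)}\ge c/r$. Summing against the coefficients of $U^*\varphi_w$ gives $\langle Uu,\varphi_w\rangle=O(s^{\gamma N})$. The reverse inclusion follows by exchanging $U$ and $U^*$. ∎

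## 5 Conclusion and future work

An operator that routes wave packets stably in both directions has a contact geometry, and the exact regularity of that geometry is quasiconformal. This supports the physical reading of a learned routing map. It also identifies the largest class of compactly supported geometries to which the two-sided sparsity theorem extends.

The existence proof does not give effective constants in (1). A quantitative version on finitely many scales would be needed to certify a trained network. We also leave open the cases of closed manifolds and of maps without compact support, where index obstructions must be taken into account.

## Appendix A. Stability constrains routing: necessity in Theorem 2

**Lemma 5.** *Suppose that, for some $\delta>0$, a map $\tau$ sends pairs at distance at most $\delta$ to pairs at uniformly bounded distance. Then the same holds with any constant in place of $\delta$. If $\tau$ is compactly supported, it satisfies (R1).*

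*Proof.* Let $z=(p,r)$, $w=(q,s)$ and $D=d_Y(p,q)$. Put $t=\min\{1,\max(r,s,D)\}$. Join $z$ to $(p,t)$ by changing scale, follow a geodesic of $Y$ to $(q,t)$, and descend to $w$. This path has length at most $\log(t^2/rs)+2D/t$. Cutting it into steps of length $\delta$ gives

$$\rho(\tau z,\tau w)\le C\big(1+\rho(z,w)+D\big).$$

The first claim follows from (4).

Now let $\tau$ be supported in $X_B$, with $B$ of radius at least one. The last inequality gives (R1) on $X_{2B}$, and (R1) is trivial when both points lie outside $X_B$.

If $z\in X_B$ and $w\notin X_{2B}$, use a fixed point $o\in X_{2B}\setminus X_B$ of scale one. Since $D\ge1$, we have $\rho(z,o)\le\log(1/r)+C\le\rho(z,w)+C$. Therefore

$$\rho(\tau z,\tau w)\le\rho(\tau z,\tau o)+\rho(o,w)\le C(1+\rho(z,w)).\qquad∎$$

Let $U$ be invertible and route along $\tau$. The sum $\sum_{\lambda\in\Lambda}|\langle U\varphi_z,\varphi_\lambda\rangle|^2$ is bounded below. By (1), half of it comes from boundedly many terms. So there are $c_0>0$ and points $\lambda(z)\in\Lambda$ with

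$$|\langle U\varphi_z,\varphi_{\lambda(z)}\rangle|\ge2c_0. \tag{6}$$

Again by (1), there is $L$ such that $|\langle U\varphi_z,\varphi_w\rangle|\ge c_0$ implies $\rho(w,\tau z)\le L$.

**Condition (R1).** By (W1), there is $\delta>0$ such that $\rho(z,z')\le\delta$ implies $|\langle U\varphi_{z'},\varphi_{\lambda(z)}\rangle|\ge c_0$. Then $\rho(\tau z,\tau z')\le2L$, and Lemma 5 applies.

**Condition (R2).** For each $\lambda$ we have $\sum_\mu|\langle U\varphi_\mu,\varphi_\lambda\rangle|^2=\|U^*\varphi_\lambda\|^2\le C$. So $\mu\mapsto\lambda(\mu)$ has fibers of bounded size. This map is close to $\tau$ on $\Lambda$.

**Condition (R3).** By (R2), at most $Ce^{Ct}$ indices $\mu$ have $\rho(\tau\mu,w)\le t$. Hence

$$c\le\|U^*\varphi_w\|^2=\sum_\mu|\langle U\varphi_\mu,\varphi_w\rangle|^2\le Ce^{-\rho(w,\tau(\Lambda))},$$

which bounds $\rho(w,\tau(\Lambda))$. ∎

## Appendix B. Unitary routers exist: sufficiency in Theorem 2

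Let $\Gamma$ be a metric space in which balls of any fixed radius have bounded cardinality. Infinite distances are allowed. An operator on $\ell^2(\Gamma)\otimes\mathbb C^m$ has *propagation* at most $t$ if its entries vanish between points more than $t$ apart. The uniform Roe algebra $C_u^*(\Gamma)$ is the norm closure of the finite-propagation operators on $\ell^2(\Gamma)$. Write $1_E$ for the coordinate projection onto $E\subset\Gamma$. Put

$$\mathfrak A=C_u^*(\Lambda),\qquad\Lambda_R=\Lambda\cap\{|x|\le R\},\qquad\mathfrak J=\overline{\textstyle\bigcup_RC_u^*(\Lambda_R)}.$$

By (4), $\mathfrak J$ is an ideal of $\mathfrak A$.

Call $f:\Gamma\to\Gamma'$ *regular* if its fibers have bounded size and, for each $t$, it sends pairs at distance at most $t$ to pairs at bounded distance. Numbering each fiber gives an isometry $V_f$ that sends the basis vector at $\mu$ to the one at $(f(\mu),i(\mu))$. Conjugation by $V_f$ maps $C_u^*(\Gamma)$ into $M_m(C_u^*(\Gamma'))$ and induces a map $f_*$ on $K_0$. If $f$ and $g$ are close, then $V_fV_g^*$ has finite propagation, so $f_*=g_*$. In particular, $f_*$ does not depend on the numbering, and $(fg)_*=f_*g_*$.

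Besides elementary $K$-theory, we use three results.

- **(K1)** If a simply connected solvable Lie group $\mathbb G$ of even dimension acts continuously on a $C^*$-algebra $\mathfrak I$, then $K_0(\mathfrak I\rtimes\mathbb G)\cong K_0(\mathfrak I)$ [13].
- **(K2)** A full hereditary subalgebra has the same $K$-theory as the ambient algebra [15]. Here *full* means contained in no proper closed ideal.
- **(K3)** Two full, properly infinite projections with the same $K_0$-class are Murray–von Neumann equivalent [14, §1]. A projection is *properly infinite* if it dominates two orthogonal projections equivalent to itself.

Assume (R1)–(R3). Let $W:L^2\to\ell^2(\Lambda)$ be the analysis isometry. The projection $P=WW^*$ is the Gram matrix, and it lies in $\mathfrak A$ by (W2) and Schur's test.

Let $\tau_0(\mu)$ be a point of $\Lambda$ nearest to $\tau\mu$. By (R1) and (R2), $\tau_0$ is regular. Take $V=V_{\tau_0}$, with $i(\mu)=1$ for $\mu\notin X_B$. Let $V_1$ be the inclusion of $\ell^2(\Lambda)$ as the first component of $\ell^2(\Lambda)\otimes\mathbb C^m$. Set

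$$Q=VPV^*,\qquad P_1=V_1PV_1^*.$$

Let $a_T(t)$ be the norm distance from $T$ to the operators of propagation at most $t$. Let $\mathcal S$ be the $*$-algebra of operators with $a_T(t)=O(e^{-Nt})$ for all $N$. By Schur's test, these are exactly the matrices whose entries are $O(e^{-N\rho})$ for all $N$. Both $P_1$ and $Q$ lie in $\mathcal S$, the latter by (R1).

The proof has four parts. We show that

(i) $K_0(\mathfrak J)$ is finitely generated;

(ii) $[Q]=[P_1]$ in $K_0(\mathfrak A)$;

(iii) $Q$ and $P_1$ are equivalent in $M_m(\mathfrak A)$;

(iv) after increasing $m$, some unitary $u\in\mathcal S$ satisfies $uQu^*=P_1$.

Given (iv), the operator $U=W^*V_1^*uVW$ is unitary, and for every $N$

$$|\langle U\varphi_z,\varphi_w\rangle|\le C_N\sum_{\mu,\lambda\in\Lambda}e^{-N(\rho(z,\mu)+\rho(\tau\mu,\lambda)+\rho(\lambda,w))}.$$

By (R1), $\rho(\tau z,w)\le C(1+\rho(z,\mu))+\rho(\tau\mu,\lambda)+\rho(\lambda,w)$. Taking $N$ large gives (1).

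### Part (i): finite generation

Let $\mathbb G=\mathbb H\times(0,\infty)$, with product $(n,r)(n',r')=(n\,\delta_rn',rr')$. This group is simply connected and solvable, of dimension $2d$. Formula (3) defines a proper left-invariant metric on it. We embed $X$ in $\mathbb G$ by $(p,r)\mapsto(\iota p,r)$. On each $\Lambda_R$, this changes distances by a bounded amount and preserves uniform separation.

Call a subset of $\mathbb G$ *conic* if it lies in $(K\times(0,1])\cup K'$, with $K\subset O$ and $K'\subset\mathbb G$ compact. By (4), bounded neighborhoods of conic sets are conic. Let $\mathfrak I$ be the uniform closure of the bounded, uniformly continuous functions with conic support. Right translations act continuously on $\mathfrak I$.

**Step 1: $K_0(\mathfrak J)\cong K_0(\mathfrak I)$.** Multiplication and right translation represent $\mathfrak I\rtimes\mathbb G$ on $L^2(\mathbb G)$. By Fell absorption, a multiple of this representation is the regular one. It is therefore faithful, since $\mathbb G$ is amenable. Its image $\mathfrak B$ is the closure of the integral operators whose kernels are bounded, uniformly continuous, and supported in $(E\times E)\cap\{\rho\le t\}$ for some conic $E$ and some $t$.

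Choose unit vectors $e_\mu\in C_c(\mathbb G)$ with disjoint supports, centered at the points $\mu\in\Lambda$. We can arrange that on each $\Lambda_R$ they are left translates of finitely many functions. The projection $\pi_R$ onto their span over $\Lambda_R$ belongs to $\mathfrak B$. Taking matrix entries identifies $\pi_R\mathfrak B\pi_R$ with $C_u^*(\Lambda_R)$. So $\mathfrak J$ is a hereditary subalgebra of $\mathfrak B$.

To see that it is full, take a kernel $k$ as above. Choose $R$ so that $E$ is within a bounded distance of $\Lambda_R$. An equicontinuous partition of unity gives $k=\sum_{\mu\in\Lambda_R}k_\mu$, with $k_\mu$ supported within a fixed distance of $(\mu,\mu)$.

Translated back to the identity, the $k_\mu$ form a precompact family by the Arzelà–Ascoli theorem. Their supports have bounded overlap. Hence $k$ is a norm limit of finite sums of operators

$$\sum_\mu c_\mu\,|f^\mu\rangle\langle g^\mu|=\Big(\sum_\mu c_\mu|f^\mu\rangle\langle e_\mu|\Big)\,\pi_R\,\Big(\sum_\mu|e_\mu\rangle\langle g^\mu|\Big).$$

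Here $(c_\mu)$ is bounded, and $f^\mu,g^\mu$ are the left translates by $\mu$ of fixed $f,g\in C_c(\mathbb G)$. Both outer factors lie in $\mathfrak B$, which proves fullness. Now apply (K2) and (K1).

**Step 2: $K_0(\mathfrak I)$ is finitely generated.** The ideal $C_0(\mathbb G)\subset\mathfrak I$ has $K_0=\mathbb Z$, so it suffices to treat $\mathfrak Q=\mathfrak I/C_0(\mathbb G)$. An element of $\mathfrak Q$ depends only on the values of a representative at small $r$. Regarding a function of $n$ as independent of $r$ defines a homomorphism $C_0(O)\to\mathfrak Q$. The group $K_0(C_0(O))$ is finitely generated, because $O\cong\mathbb R^d\times\mathbb S^{d-1}$. We show that it maps onto $K_0(\mathfrak Q)$.

Write a class as $[e]-[e_0]$, where $e$ is a matrix projection over the unitization of $\mathfrak Q$, with scalar part $e_0$. Lift $e$ to a self-adjoint function. Approximate the lift by one that equals $e_0$ off a conic set, and smooth it by right convolution. For $r\le r_0$, with $r_0$ small, its values are nearly projections, so we can take their spectral projections.

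We may thus assume that $e(n,r)$ is a smooth projection for $r\le r_0$. Its left-invariant derivatives of order at most two are bounded, and it equals $e_0$ for $n$ outside a compact set $K\subset O$.

Solve the parallel transport equation

$$r\partial_rv=hv,\qquad h=[r\partial_re,\,e],\qquad v(n,r_0)=1.$$

Then $v$ is unitary, $v=1$ for $n\notin K$, and $e(n,r)=v\,e(n,r_0)\,v^*$.

The left-invariant vector fields of $\mathbb G$ are spanned by $r\partial_r$ and the fields $r^jZ$, where $Z$ is left-invariant on $\mathbb H$ and homogeneous of degree $j\in\{1,2\}$. Thus $|Zh|\le Cr^{-j}$, and Duhamel's formula gives

$$|r^jZv(n,r)|\le r^j\int_r^{r_0}Cs^{-j}\,\frac{ds}s\le C .$$

Also $|r\partial_rv|\le C$. So $v$ is uniformly continuous and defines a unitary over the unitization of $\mathfrak Q$. It conjugates $e$ to $e(\cdot,r_0)$, which comes from $C_0(O)$. ∎

### Part (ii): the obstruction vanishes

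The isometries $V$ and $V_1$ agree off some $\Lambda_R$, and conjugation by either maps $\mathfrak J$ into $M_m(\mathfrak J)$. Hence $Q-P_1\in M_m(\mathfrak J)$, and $[Q]-[P_1]$ lies in the image of $K_0(\mathfrak J)\to K_0(\mathfrak A)$. We show that this image is zero.

Translation of $x$ by $(t,0,\dots,0)$ is an isometry of $X$. Following it by a nearest-point map gives a regular map $\theta_t:\Lambda\to\Lambda$, which sends each $\Lambda_R$ into some $\Lambda_{R'}$. Since $\theta_s\theta_t$ is close to $\theta_{s+t}$, we obtain an action of $\mathbb R$ on

$$\mathcal K=K_0(\mathfrak J)=\varinjlim K_0(C_u^*(\Lambda_R)).$$

By Part (i), each $\mathcal K/k\mathcal K$ is finite and $\bigcap_{k\ge1}k\mathcal K=0$. The divisible group $\mathbb R$ has no nontrivial finite quotient. It therefore acts trivially on each $\mathcal K/k\mathcal K$, and hence on $\mathcal K$.

Let $c\in K_0(C_u^*(\Lambda_R))$. Choose $R'$ so that $c=(\theta_1)_*c$ in $K_0(C_u^*(\Lambda_{R'}))$. Consider $\Lambda_{R'}\times\mathbb N_0$, with different copies infinitely far apart. The map $(\mu,k)\mapsto\theta_k\mu$ is regular, because integer translates of a ball have bounded overlap. Composing the map it induces with the amplification $T\mapsto T\otimes1$ gives

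$$\Phi:K_0(C_u^*(\Lambda_{R'}))\to K_0(\mathfrak A).$$

The maps $\theta_k\theta_1$ and $\theta_{k+1}$ are close, uniformly in $k$. Separating the copy $k=0$ from the others gives

$$\Phi(c)=c+\Phi\big((\theta_1)_*c\big)=c+\Phi(c)\quad\text{in }K_0(\mathfrak A).$$

So $c$ vanishes in $K_0(\mathfrak A)$. ∎

### Part (iii): cancellation

**Lemma 6.** *If $\Gamma\subset\Lambda$ is relatively dense, then for every $k$ there is an injection $\Lambda\times\{1,\dots,k\}\to\Gamma$ that moves points a bounded distance.*

*Proof.* Suppose every point of $X$ is within $D$ of $\Gamma$, and let $0<\varepsilon<1$. Join $(p,r)\in\Lambda$ to $\gamma\in\Gamma$ if $\rho(\gamma,(q,\varepsilon r))\le D$ for some $q$ with $d_Y(p,q)\le r$.

Taking points $q$ spaced $2e^D\varepsilon r$ apart on a geodesic shows that $(p,r)$ has at least $c/\varepsilon$ neighbors. Conversely, a neighbor $(p,r)$ of $\gamma=(q',s)$ has $r\asymp s/\varepsilon$ and $d_Y(p,q')\le(1+e^D)r$. So the neighbors of $\gamma$ lie in a ball of radius independent of $\varepsilon$, and there are at most $C$ of them. When $c/\varepsilon\ge kC$, Hall's theorem for locally finite graphs gives the injection. ∎

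Thus $1_\Gamma$ dominates any finite number of orthogonal copies of the unit of $\mathfrak A$.

Take for $\Gamma$ a maximal $L$-separated subset of $\Lambda$. For large $L$, (W1), (W2) and Schur's test give $1_\Gamma P1_\Gamma\ge c1_\Gamma$. The partial isometry $P1_\Gamma(1_\Gamma P1_\Gamma)^{-1/2}$ shows that $P$ dominates a copy of $1_\Gamma$. Conjugating by $V$ shows that $Q$ dominates a copy of $V1_\Gamma V^*$, and hence of $1_{\tau_0(\Gamma)}$. The set $\tau_0(\Gamma)$ is relatively dense by (R1) and (R3).

By Lemma 6, each of $P_1$ and $Q$ dominates two copies of the unit of $M_m(\mathfrak A)$. Both are therefore full and properly infinite. Part (ii) and (K3) give their equivalence. ∎

### Part (iv): recovering rapid decay

After padding with zeros, equivalent projections are homotopic. So, for a larger $m$, some product $e^{iH_1}\cdots e^{iH_l}$ conjugates $Q$ to $P_1$, with $H_j\in M_m(\mathfrak A)$ self-adjoint. Approximate each $H_j$ by a self-adjoint operator of finite propagation. The resulting exponentials lie in $\mathcal S$, by their power series.

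A unitary in $\mathcal S$ thus conjugates $Q$ to a projection arbitrarily near $P_1$. Replacing each projection $e$ by $2e-1$, it remains to prove the following.

**Proposition 7.** *There is $\eta_0>0$ such that any two self-adjoint unitaries $F,G\in\mathcal S$ with $\|F-G\|\le\eta_0$ are conjugate by a unitary in $\mathcal S$.*

The usual polar decomposition does not suffice, because $\mathcal S$ is not closed under inversion. For example, if $T$ is a shift in scale, then $(1-T/2)^{-1}$ decays only at a fixed exponential rate.

Within a bounded range of scales the situation is better. Let $b=\log(1/r)$. Suppose $n$ operators have propagation at most $L$ and are block diagonal for one partition of the $b$-axis into intervals of length at most $t$. Then their product has propagation at most

$$L+2t+2\log(n+1). \tag{7}$$

Indeed, suppose the scales in a block lie in $[e^{-t}r_*,r_*]$. By (4), each factor moves the $Y$-coordinate by at most $e^{L/2}r_*$, and (3) gives the bound.

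**Lemma 8.** *There are absolute constants $\eta_0>0$ and $C_0\ge1$ with the following property. Let $F,G$ be self-adjoint unitaries with $\|F-G\|\le\eta$ and $a_F(L),a_G(L)<\varepsilon$, where $\eta,\varepsilon\le\eta_0$ and $L\ge1$. Then there is a unitary $v$ with*

$$\|vFv^*-G\|\le C_0\varepsilon,\qquad\|v-1\|\le C_0(\eta+\varepsilon),$$

$$a_v\big(C_0(L+\log n)\big)\le C_02^{-n}\quad\text{for all }n\ge1.$$

*Proof.* Choose self-adjoint $F_0,G_0$ of propagation at most $L$, within $\varepsilon$ of $F,G$. By (4), they change $b$ by at most $L$. Let $\Pi$ be the coordinate projection onto $b/L\in[0,10)+20\mathbb Z$. Let $\Sigma$ be the coordinate projection onto $\operatorname{dist}(b/L,10\mathbb Z)\le2$. Put

$$E_0=F_0+\Pi(G_0-F_0)\Pi,\qquad\Delta=E_0^2-1.$$

Both $E_0-F$ and $\Delta$ have norm $O(\eta+\varepsilon)$. Away from the cuts, $E_0^2$ acts as $G_0^2$ or as $F_0^2$. Hence

$$\Delta(1-\Sigma)=(G_0^2-1)\Pi(1-\Sigma)+(F_0^2-1)(1-\Pi)(1-\Sigma)=O(\varepsilon),$$

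and so $\Delta=\Sigma\Delta\Sigma+O(\varepsilon)$. The self-adjoint unitary $E=E_0(1+\Delta)^{-1/2}$ therefore satisfies

$$E=E_0+E_0Z+O(\varepsilon),\qquad Z=(1+\Sigma\Delta\Sigma)^{-1/2}-1.$$

The operator $Z$ connects only points whose values of $b$ are within $2L$ of the same cut. Set $D_1=E_0-F_0+E_0Z$ and $D_2=E_0-G_0+E_0Z$. Then

$$E-F=D_1+O(\varepsilon),\qquad E-G=D_2+O(\varepsilon).$$

In the variable $b/L$, the operator $D_1$ connects only points of the same interval $[-3,13]+20k$. The operator $D_2$ connects only points of the same interval $[7,23]+20k$.

Now put

$$T_1=\tfrac12(1+EF),\qquad T_2=\tfrac12(1+GE).$$

Both are $1+O(\eta+\varepsilon)$, and $T_1F=ET_1$, $T_2E=GT_2$. Their unitary polar factors therefore conjugate $F$ to $E$ and $E$ to $G$. Up to $O(\varepsilon)$, the operators $T_1$ and $T_2$ equal

$$T_1'=1+\tfrac12D_1F_0,\qquad T_2'=1+\tfrac12G_0D_2.$$

Each $T_j'$ is block diagonal for a partition of the $b$-axis into intervals of length $20L$. Let $v_j=T_j'(T_j'^*T_j')^{-1/2}$ and $v=v_2v_1$. The polar factor is a Lipschitz function near the identity, which gives the first two estimates.

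For the third, truncate the power series for $Z$ at degree $n$. This preserves the block structure. Then truncate the series for the inverse square root in $v_j$ at degree $n$. For small $\eta_0$, the total error is $O(2^{-n})$. Applying (7) once to each truncation bounds the propagation by $C(L+\log n)$. ∎

*Proof of Proposition 7.* Put

$$\beta(t)=a_F(t)+a_G(t)+e^{-t^2},\qquad L_k=(16C_0)^kL_0,\qquad\varepsilon_k=10\beta(L_k/2).$$

Take $L_0$ large, so that in particular $C_0\varepsilon_1\le\eta_0$. Starting from $u_0=1$, we construct $u_k=v_ku_{k-1}$. The unitary $v_k$ comes from Lemma 8, applied to $F_{k-1}=u_{k-1}Fu_{k-1}^*$ and $G$, with parameters $L_k$ and $\varepsilon_k$.

To check the hypotheses, approximate $v_1,\dots,v_{k-1}$ using $n=\lceil2L_k^2\rceil$. The product of the approximants differs from $u_{k-1}$ by $O(k2^{-n})$. Its propagation is at most $2C_0L_{k-1}+C_0k\log n$. For $L_0$ large, independently of $k$, this gives

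$$a_{u_{k-1}}(L_k/4)\le e^{-L_k^2}. \tag{8}$$

Consequently $a_{F_{k-1}}(L_k)<\varepsilon_k$, and the lemma applies. It gives $\|F_k-G\|\le C_0\varepsilon_k\le\eta_0$, so the induction continues, with $\|v_{k+1}-1\|\le C\varepsilon_k$.

The $u_k$ converge in norm to a unitary $u$ with $uFu^*=G$. By (8),

$$a_u(L_{k+1}/4)\le e^{-L_{k+1}^2}+C\sum_{j\ge k}\varepsilon_j=O(e^{-NL_k})\quad\text{for every }N.$$

The ratio $L_{k+1}/L_k$ is constant and $a_u$ is nonincreasing, so $u\in\mathcal S$. This proves Proposition 7 and Theorem 2. ∎

## Appendix C. From routing to rays: proof of Theorem 1

Call $\tau$ a *quasi-isometry* if it satisfies (R1) and there is a map $\tau'$ satisfying (R1) such that $\tau\tau'$ and $\tau'\tau$ are close to the identity. We use the following result [12, §§6–8].

> Let $Z$ be a compact connected metric space with more than one point. With the metric (3), $Z\times(0,1]$ is Gromov hyperbolic and roughly geodesic, with boundary $Z$. Its quasi-isometries induce quasisymmetric homeomorphisms of $Z$, and every quasisymmetric homeomorphism arises in this way.

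The cited results concern power quasisymmetries. On a connected space, every quasisymmetry is of this kind.

We take $Z=B\times\mathbb S^{d-1}$ for a large ball $B$, and first identify a quasi-isometry $\tau$ of $X_B$ from its boundary map $\chi$. Given $(p,r)$, choose $q\in Z$ with $d_Y(p,q)=r$. The point $(p,r)$ is within a bounded distance of all three sides of the triangle with vertices $p$, $q$ and a fixed base point. This determines it up to bounded distance, and quasi-isometries preserve the property by the Morse lemma.

So $\tau(p,r)$ is within a bounded distance of $(\chi p,\min\{1,d_Y(\chi p,\chi q)\})$. When $\chi$ is supported well inside $Z$, quasisymmetry gives

$$d_Y(\chi p,\chi q)\asymp L_\chi(p,r). \tag{9}$$

Thus $\tau$ is close to $\hat\chi$.

**(a) implies (c).** Let $U^*$ route along $\tau'$. By Appendix A, $\tau$ satisfies (R1), and $\tau'$ sends pairs at bounded distance to pairs at bounded distance. Inequality (6) places $\lambda(z)$ near $\tau z$ and also places $z$ near $\tau'\lambda(z)$. So $\tau'\tau$ is close to the identity. By symmetry, so is $\tau\tau'$.

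Let $\tau$ be supported in $X_{B_0}$. Off $X_{B_0}$ we have $\tau'=\tau'\tau$, so we may redefine $\tau'$ to be the identity there. If $w\in X_{B_0}$ and $\tau'w\notin X_{B_0}$, then $\tau'w=\tau\tau'w$ is within a bounded distance of $w$. By (4), $\tau'$ is therefore compactly supported, and Lemma 5 gives (R1) for it.

Hence $\tau$ is a quasi-isometry of $X_B$ for large $B$. Its boundary map $\chi$ is quasisymmetric and fixes all points with $x\notin B_0$. Extended by the identity, $\chi$ is quasiconformal on $Y$, and $\tau$ is close to $\hat\chi$.

**(c) implies (b).** By Section 2.2, $\chi$ is quasisymmetric on $B\times\mathbb S^{d-1}$ for every large $B$. It is therefore the boundary map of a quasi-isometry, which is close to $\hat\chi$. The coarse inverse of this quasi-isometry is close to the lift $\tau'$ of $\chi^{-1}$. Both lifts are compactly supported, so Lemma 5 gives (R1) for them on all of $X$.

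Thus $\tau$ is a quasi-isometry of $X$, and it satisfies (R1)–(R3). Theorem 2 provides a unitary $U$ that routes along $\tau$. Since $\rho(z,\tau'w)\le C(1+\rho(\tau z,w))$, the adjoint of any operator that routes along $\tau$ routes along $\tau'$.

**(b) implies (a).** This is immediate.

Finally, $\chi(p)$ is the limit, as $r\to0$, of the $Y$-coordinate of $\tau(p,r)$, so $\chi$ is unique. By (4), $\tau$ changes scales by a bounded factor exactly when $L_\chi(p,r)\asymp r$ for $r\le1$. By (9) and compact support, this holds exactly when $\chi$ is bi-Lipschitz. ∎
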